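# On the Sharp Sample Complexity of Estimating Small Singular Modes Without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*—Discarding the small singular modes of an estimated matrix helps when samples are scarce and hurts when they are plentiful. Xu, Wang and Huang located this transition up to dimension-dependent factors, for small modes that tend to zero. In this paper, we give non-asymptotic bounds with the exact leading constant. They hold for every matrix and for samples with finite variance, and need no spectral gap. For an $m_1\times m_2$ matrix in standard Gaussian noise, let $t^2$ be the energy beyond the first $k$ modes and $n$ the sample size. The transition occurs at $nt^2=(m_1-k)(m_2-k)$, up to a window whose worst-case width has order exactly $\min\{k,m_1-k,m_2-k\}\sqrt{m_1m_2}$. Hence one sharp threshold serves all matrices if and only if $k=o(\sqrt{m_1m_2})$. We also find the limiting shape of the transition for vanishing small modes, and apply the results to channel state estimation and the Hirschfeld-Gebelein-Rényi (HGR) maximal correlation.**

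## I. Introduction

Low-rank approximation is a standard way to denoise an estimated matrix, such as a MIMO channel or the dependence matrix of two discrete variables. Replacing an estimate $\hat A$ of $A\in\mathbb R^{m_1\times m_2}$ by its rank-$k$ truncation $\hat A_k$ removes noise, but it also gives up the energy $t^2$ in the small modes of $A$. Xu, Wang and Huang [1] measured the sample complexity of these modes through the probability $p_n$ that truncation reduces the error with $n$ samples.

Their main theorem [1, Theorem 5] assumes a finite third moment, and that $t$ is below an unspecified constant depending on the rest of the problem. For standard white noise, with $d=(m_1-k)(m_2-k)$, it gives $p_n>1-\delta$ when $\delta^2/128\le nt^2\le\delta^2/32$, and $p_n<\delta$ when $nt^2\ge4d/\delta$. The two regimes are separated by a factor of order $d/\delta^3$.

Other work gives partial information on $p_n$. The oracle inequality of Bunea, She and Wegkamp [2, Theorem 5] yields $\|\hat A_k-A\|_{\rm F}\le t+C\sqrt k\|\hat A-A\|_{\rm s}$; see also [3]. For white Gaussian noise, this locates the transition within relative error $O(\sqrt{k/\min\{m_1,m_2\}})$. The expansions in [4] need a spectral gap, and the exact asymptotics in [5], [6] concern signals of fixed rank. Closest in method are the gap-free excess risk bounds of Reiß and Wahl [7] for principal component analysis. The scale $\sqrt{m_1m_2}$ is known from singular subspace estimation [8].

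In this paper, we first develop a deterministic comparison of the two errors, valid for perturbations of any size. It leads to non-asymptotic regimes for $p_n$ for every matrix and noise covariance (Theorem 6). In the limit considered in [1], we identify both thresholds exactly (Theorem 8). For white Gaussian noise, we then prove that the worst-case relative width of the transition has order $k/\sqrt{m_1m_2}$, for all dimensions and ranks (Theorem 10). This is the square of the bound from [2] for square matrices, and it is smaller still for rectangular ones. Finally, we treat the two applications of [1].

## II. Preliminaries and Definitions

We use the model of [1]. The samples $Z^{(1)},\dots,Z^{(n)}$ are i.i.d. with mean $Z$ and sample mean $\hat Z$, and $R=\operatorname{cov}(\operatorname{vec}Z^{(1)})$. A known map $\tau$, differentiable at $Z$ with Jacobian $L$, gives $A=\tau(Z)$ and $\hat A=\tau(\hat Z)$. We write $E=\hat A-A$.

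After transposing if necessary, let $m_1\ge m_2>k\ge1$, and put
$$q=m_2-k,\qquad r=\min\{k,q\},\qquad d=(m_1-k)q .$$
Then
$$kq\le rm_2\le2kq. \tag{1}$$

Let $\sigma_1\ge\dots\ge\sigma_{m_2}$ be the singular values of $A$. Let $U_k,V_k$ hold the first $k$ singular vectors, and let $U_\perp,V_\perp$ complete them to orthonormal bases. Set $P=V_kV_k^{\rm T}$, $Q=I-P$ and $\bar L=(V_\perp^{\rm T}\otimes U_\perp^{\rm T})L$. Hats denote the same objects for $\hat A$, with ties broken by any measurable rule.

For a matrix $M$, let $M_j$ be its rank-$j$ truncation. We write $\|M\|_{\rm F}$ and $\|M\|_{\rm s}$ for the Frobenius and spectral norms, and also use the norm
$$\|M\|_{(j)}=\|M_j\|_{\rm F}=\max\{\langle M,X\rangle:\operatorname{rank}X\le j,\ \|X\|_{\rm F}\le1\}.$$
Our objects of study are
$$t=\|A-A_k\|_{\rm F},\qquad D=\|\hat A-A\|_{\rm F}^2-\|\hat A_k-A\|_{\rm F}^2,\qquad p_n=\mathbb P\{D>0\}.$$
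In the notation of [1], $t=\eta\sigma_0$.

Call a random $m_1\times m_2$ matrix $W$ a *reference noise* if $\operatorname{vec}W=\Gamma\xi$, where $\Gamma\ne0$ is deterministic and the $\xi_i$ are independent and centered, with unit variance and $\mathbb E e^{\xi_i^2/K^2}\le2$. This includes Gaussian noise with any covariance. Put $\nu=\|\Gamma\|_{\rm s}$. Unless stated otherwise, constants $C,c>0$ depend only on $K$ and may change between occurrences.

By the Hoeffding and Hanson-Wright inequalities [9], [10], for fixed $u$ and $M$ each of the bounds
$$|u^{\rm T}\xi|\le C\|u\|\sqrt x,\qquad |\xi^{\rm T}M\xi-\operatorname{tr}M|\le C(\|M\|_{\rm F}\sqrt x+\|M\|_{\rm s}x) \tag{2}$$
holds with probability at least $1-2e^{-x}$. A standard Gaussian $m_1\times m_2$ matrix $G$ satisfies [10]
$$\mathbb P\{\|G\|_{\rm s}>\sqrt{m_1}+\sqrt{m_2}+x\}\le e^{-x^2/2},\qquad \mathbb E\|G^{\rm T}G-m_1I\|_{\rm s}\le C\sqrt{m_1m_2}. \tag{3}$$

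## III. The Perturbation Analysis

Without a gap, $\hat P$ need not be close to $P$. However, only modes comparable to $\sigma_{k+1}$ can be exchanged cheaply with dominant ones, and $t$ limits their number. Put
$$\lambda=\sigma_{k+1},\qquad l=\#\{j>k:\sigma_j^2>\lambda^2/2\},$$
so that $l\lambda^2\le2t^2$. Take a thin singular value decomposition (SVD) $A=U\Sigma V^{\rm T}$. Let $\tilde E=U^{\rm T}EV\in\mathbb R^{m_2\times m_2}$, and let $\tilde E_0$ be its leading square block of size $k+l$. Define
$$\beta=\|\tilde E\|_{(2r)},\qquad \beta_0=\sqrt{\min\{k,l\}/l}\;\|\tilde E_0\|_{(2r)},$$
with $\beta_0=0$ if $l=0$. Also define
$$\omega=\|EQ\|_{\rm F}^2-\|E-E_k\|_{\rm F}^2=\max_{P'}\langle E^{\rm T}E,P'-P\rangle,$$
where $P'$ ranges over orthogonal projections of rank $k$. Each $P'-P=Q-(I-P')$ has rank at most $2r$ and spectral norm at most $1$.

**Lemma 1.** *For all $A$ and $E$,*
$$-\omega-\big(12\beta+\sqrt{\omega+4\beta_0t}\big)^2\le D-\big(\|EQ\|_{\rm F}^2-t^2\big)\le18\beta^2+4\beta_0t .$$

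*Proof.* By a rotation we may assume $V=I$. Put
$$\Delta=\hat P-P,\qquad h=\langle E^{\rm T}E,\Delta\rangle\le\omega,\qquad \mathcal E=-\langle A^{\rm T}A,\Delta\rangle .$$
The decomposition $\hat A_k-A=E\hat P-A\hat Q$ is orthogonal, so
$$D=\|E\hat Q\|_{\rm F}^2-\|A\hat Q\|_{\rm F}^2=\|EQ\|_{\rm F}^2-t^2-h-\mathcal E. \tag{4}$$
The optimality of $\hat P$ gives $\langle\hat A^{\rm T}\hat A,\Delta\rangle\ge0$, that is,
$$\mathcal E\le h+2\langle\tilde E,\Sigma\Delta\rangle. \tag{5}$$

Let $a_i$ be the squared norm of row $i$ of $\Delta$. It equals $1-\hat P_{ii}$ for $i\le k$ and $\hat P_{ii}$ for $i>k$, so $\sum_{i\le k}a_i=\sum_{i>k}a_i$. This gives the identity of [7, Lemma 2.6],
$$\mathcal E=\sum_i|\sigma_i^2-\lambda^2|\,a_i .$$
Consequently,
$$\|(\Sigma-\lambda I)\Delta\|_{\rm F}^2\le\mathcal E,\qquad \lambda^2\sum_{i>k+l}a_i\le2\mathcal E,\qquad \lambda^2\|\Delta\|_{\rm F}^2\le2\lambda^2\min\{k,l\}+4\mathcal E .$$
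The last bound holds because $\frac12\|\Delta\|_{\rm F}^2$ is at most $k$, and also at most $l+\sum_{i>k+l}a_i$.

Let $\Pi$ project onto the first $k+l$ coordinates, and write
$$\Sigma\Delta=(\Sigma-\lambda I)\Delta+\lambda(I-\Pi)\Delta+\lambda\Pi\Delta(I-\Pi)+\lambda\Pi\Delta\Pi .$$
Each term has rank at most $2r$, and the last pairs only with $\tilde E_0$. Hence
$$\begin{aligned}|\langle\tilde E,\Sigma\Delta\rangle|&\le(1+2\sqrt2)\beta\sqrt{\mathcal E}+\|\tilde E_0\|_{(2r)}\big(\lambda\sqrt{2\min\{k,l\}}+2\sqrt{\mathcal E}\big)\\&\le6\beta\sqrt{\mathcal E}+2\beta_0t .\end{aligned}$$
By (5), $\mathcal E\le h+12\beta\sqrt{\mathcal E}+4\beta_0t$. This implies both
$$h+\mathcal E\ge2\mathcal E-12\beta\sqrt{\mathcal E}-4\beta_0t\ge-18\beta^2-4\beta_0t$$
and $\sqrt{\mathcal E}\le12\beta+\sqrt{\omega+4\beta_0t}$. Substituting into (4) proves the lemma. □

For well-separated modes we use a second form of $D$. Let $\hat{\mathcal G}(M)=\hat U_\perp\hat U_\perp^{\rm T}M\hat Q$, and let $\vartheta$ be the larger of $\|\hat U_\perp\hat U_\perp^{\rm T}-U_\perp U_\perp^{\rm T}\|_{\rm s}$ and $\|\hat Q-Q\|_{\rm s}$.

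**Lemma 2.** *We have $D=\|\hat{\mathcal G}(E)\|_{\rm F}^2-\|\hat{\mathcal G}(A)\|_{\rm F}^2$ and*
$$\big|\|\hat{\mathcal G}(A)\|_{\rm F}-t\big|\le2\vartheta t+\vartheta^2\|A_k\|_{\rm F}.$$

*Proof.* The decomposition $\hat A_k-A=(E-\hat{\mathcal G}(E))-\hat{\mathcal G}(A)$ is orthogonal, which gives the identity. The map $\hat{\mathcal G}$ moves $A-A_k$ by at most $2\vartheta t$. Finally, $\hat{\mathcal G}(A_k)=(\hat U_\perp\hat U_\perp^{\rm T}-U_\perp U_\perp^{\rm T})A_k(\hat Q-Q)$. □

Our lower bounds need exact information on the discarded part. For a matrix $Y$ with singular values $y_1\ge\dots\ge y_{m_2}$ and $y_k>y_{k+1}$, put
$$T=Y-Y_k,\qquad f=\|T\|_{\rm F}^2,\qquad \theta_{ij}=\frac{y_j^2}{y_i^2-y_j^2},\qquad S=\sum_{i\le k<j}\theta_{ij}.$$
When $Y=\hat A$, we have
$$D=2\langle E,T\rangle-f=f-2\langle A,T\rangle. \tag{6}$$
The divergence formula in the next lemma is known [11], [12].

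**Lemma 3.** *On $\{y_k>y_{k+1}\}$, the function $f$ is smooth, $\nabla f=2T$ and $\operatorname{div}T=d-2S$. If $Y=A+W$ with $W$ standard Gaussian, then for $0<a<1$,*
$$\mathbb E\big[J_a\,e^{a\langle W,T\rangle-a^2f/2}\big]\le1,\qquad J_a=(1-a)^d\prod_{i\le k<j}\big(1+(2a-a^2)\theta_{ij}\big). \tag{7}$$

*Proof.* The spectral projection of $Y^{\rm T}Y$ for its last $q$ eigenvalues is smooth on this set. Differentiating the sum of those eigenvalues gives $\nabla f=2T$.

In SVD coordinates, Lebesgue measure is the product of invariant measures on the singular vectors and a constant multiple of
$$\prod_{i<j}(y_i^2-y_j^2)\prod_iy_i^{m_1-m_2}\,dy;$$
see [13]. The injective map $Y\mapsto Y-aT$ keeps the singular vectors and multiplies the last $q$ singular values by $1-a$. Since $q(q-1)+q(m_1-m_2)+q=d$, its Jacobian is $J_a$. Differentiating at $a=0$ gives the divergence almost everywhere, hence everywhere by continuity. The expectation in (7) is the Gaussian measure, centered at $A$, of the image of this map. □

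## IV. Main Results

Fix $\delta\in(0,1)$ and a reference noise $W$ with covariance $LRL^{\rm T}$. Call $\rho\ge0$ *admissible* if $E$ and $W$ can be coupled so that
$$\mathbb P\{\|\sqrt nE-W\|_{\rm F}>\rho\}\le\delta/2 .$$
This radius accounts for heavy tails and for the curvature of $\tau$. To bound it, write $\operatorname{vec}(Z^{(1)}-Z)=\Gamma_0\zeta$, where $\zeta\in\mathbb R^j$ is centered with identity covariance. Put
$$\gamma_n=\mathbb E\big[\|\zeta\|^2\min\{4.5,\ (11.1+0.83\ln j)\|\zeta\|/\sqrt n\}\big],$$
$$\kappa(u)=\sup_{\|M\|_{\rm F}\le u}\big\|\operatorname{vec}(\tau(Z+M)-A)-L\operatorname{vec}M\big\| .$$

**Lemma 4.** *If $\tau$ is linear and $Z^{(1)}-Z$ is a reference noise, then $W=\sqrt nE$ is a reference noise with the same $K$, and $\rho=0$ is admissible. In general, for Gaussian $W$, an admissible radius is*
$$\rho=4\nu\gamma_n/\delta+\sqrt n\,\kappa\big(\sqrt{4\operatorname{tr}R/(n\delta)}\big).$$
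*It tends to zero as $n\to\infty$. It is $O(n^{-1/2})$ if $\mathbb E\|\zeta\|^3<\infty$ and $\tau$ is twice differentiable at $Z$.*

*Proof.* For the first claim, concatenate the vectors $\xi$ of the $n$ samples.

For the second, by [14, (3.5)] the 1-Wasserstein distance from $n^{-1/2}\sum_\ell\zeta^{(\ell)}$ to a standard Gaussian vector is at most $\gamma_n$. Take an optimal coupling and apply $L\Gamma_0$, which has norm $\nu$. By Markov's inequality, the coupling error exceeds $4\nu\gamma_n/\delta$ with probability at most $\delta/4$. Likewise, $\|\hat Z-Z\|_{\rm F}^2>4\operatorname{tr}R/(n\delta)$ with probability at most $\delta/4$. The last claims follow from dominated convergence and Taylor's theorem. □

Two deterministic quantities locate the transition:
$$\mu=\mathbb E\|U_\perp^{\rm T}WV_\perp\|_{\rm F}^2=\operatorname{tr}(\bar LR\bar L^{\rm T}),\qquad b=\max_{P'}\langle\Phi,P'-P\rangle,$$
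where $\Phi=\mathbb E[W^{\rm T}W]$. Since $\|\Phi\|_{\rm s}\le\nu^2m_1$, we have $0\le b\le2\nu^2rm_1$. Moreover, $b=0$ whenever $\Phi$ is a multiple of the identity.

The next lemma uses a standard covering argument for low-rank matrices, as in [15].

**Lemma 5.** *For $x\ge1$, with probability at least $1-8e^{-x}$, the quantities of Lemma 1 evaluated at $W$ satisfy*
$$\big|\|WQ\|_{\rm F}^2-\mu\big|\le C\nu^2\big(kq+\sqrt{qm_1x}+x\big),$$
$$\omega\le b+C\nu^2\big(\sqrt{rm_1(rm_2+x)}+rm_2+x\big),$$
$$\beta\le C\nu\sqrt{rm_2+x},\qquad\beta_0\le C\nu\sqrt{rk+x}.$$

*Proof.* We have $\mathbb E\|WQ\|_{\rm F}^2-\mu=\mathbb E\|U_k^{\rm T}WV_\perp\|_{\rm F}^2\in[0,\nu^2kq]$. The first bound then follows from (2) with $M=\Gamma^{\rm T}(Q\otimes I)\Gamma$.

The unit ball of any norm on $\mathbb R^{p\times2r}$ has a $1/4$-net with at most $9^{2rp}$ points. The supremum of a bilinear form over two such balls is at most twice its largest absolute value on the nets. A union bound therefore extends (2) to such a supremum, with $x+9rp$ in place of $x$.

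Every $P'-P$ equals $XY^{\rm T}$ for some $X,Y\in\mathbb R^{m_2\times2r}$ of spectral norm at most $1$. The quantity $\langle W^{\rm T}W-\Phi,XY^{\rm T}\rangle$ is a centered quadratic form in $\xi$ with matrix $\Gamma^{\rm T}(XY^{\rm T}\otimes I)\Gamma$. That matrix has spectral norm at most $\nu^2$ and Frobenius norm at most $\nu^2\sqrt{2rm_1}$. This proves the bound on $\omega$.

For a $p\times p$ block $M$ of $U^{\rm T}WV$, the norm $\|M\|_{(2r)}$ is the supremum of $\langle M,XY^{\rm T}\rangle$ over $\|X\|_{\rm s}\le1$ and $\|Y\|_{\rm F}\le1$. Each value is a linear form in $\xi$ of norm at most $\nu$. Thus $\|M\|_{(2r)}\le C\nu\sqrt{rp+x}$. Take $p=m_2$ and $p=k+l$, and use $\min\{k,l\}(k+l)\le2kl$. □

**Theorem 6.** *Let $A$ and $n\ge1$ be arbitrary, let $\rho$ be admissible, and put*
$$s=\nu\sqrt{qm_1},\qquad w=\nu k\sqrt{q/m_2}+\nu\sqrt{\ln(2/\delta)}+\rho .$$
*There is a constant $C$, depending only on $K$, such that*

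1) *$p_n>1-\delta$, if $nt^2\le\mu-2b-C(sw+w^2)$;*

2) *$p_n<\delta$, if $nt^2\ge\mu+C(sw+w^2)$.*

*Proof.* Put $\mathsf e=sw+w^2$ and $y=\sqrt n\,t$. By (1),
$$\nu^2kq\le\nu^2rm_2\le\nu^2r\sqrt{m_1m_2}\le2sw,\qquad\nu^2rk\le2w^2 .$$
Take $x=\ln(32/\delta)$. With probability at least $1-3\delta/4$, the bounds of Lemma 5 hold and $\|\sqrt nE-W\|_{\rm F}\le\rho$. We work on this event.

The quantities $\|EQ\|_{\rm F}$, $\|E-E_k\|_{\rm F}$, $\beta$ and $\beta_0$ are 1-Lipschitz functions of $E$. Also, $\|W-W_k\|_{\rm F}\le\|WQ\|_{\rm F}\le C(s+w)$. Hence, evaluated at $\sqrt nE$,
$$\big|n\|EQ\|_{\rm F}^2-\mu\big|\le C\mathsf e,\quad\omega\le b+C\mathsf e,\quad\beta\le C(\nu\sqrt{rm_2}+w),\quad\beta_0\le Cw .$$
Since $b\le2\nu^2rm_1$, we also have $\beta^2+\beta\sqrt b\le C\mathsf e$. Lemma 1, applied to $\sqrt nA$ and $\sqrt nE$, now gives
$$\mu-2b-y^2-C_0(\mathsf e+wy)\le nD\le\mu-y^2+C_0(\mathsf e+wy), \tag{8}$$
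where $C_0$ depends only on $K$.

Note that $\mu\le s^2$. If $y\le2s$, then $wy\le2\mathsf e$, and both claims follow from (8) once $C>3C_0$. The case $y>2s$ occurs only in 2). There $\mu\le y^2/4$ and $C_0wy\le y^2/4+C_0^2w^2$. Thus $nD\le-y^2/2+(C_0+C_0^2)\mathsf e$, which is negative for large $C$. □

**Remark 7.** The term $b$ reflects the bias of singular vectors under unequal noise variances [16]. Its coefficient $2$ cannot be reduced.

To see this, take $m_2=2$, $k=n=1$ and $m_1=m\to\infty$. Let the noise entries be independent Gaussians, with variance $3/4$ in the first column and $1$ in the second. For small $\epsilon>0$, let $A^{\rm T}A=m\operatorname{diag}(\frac34+\epsilon,\frac12+2\epsilon)$. Then $\mu=m-1$, $b=m/4$ and $sw+w^2=O(\sqrt m)$. Since $\hat A^{\rm T}\hat A/m\to\operatorname{diag}(\frac32+\epsilon,\frac32+2\epsilon)$, (4) gives $D/m\to-\epsilon$ in probability. So $p_1\to0$ at $t^2=\mu-2b+2\epsilon m+1$.

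We next consider the limit studied in [1], where the thresholds can be found exactly. Since the model changes with $\eta$, we make its regularity explicit. Fix the dimensions and $k$, and let $t=\eta\sigma_0$. Assume that:

- $Z_\eta\to Z_0$ and $R_\eta\to R_0$ as $\eta\to0$.
- The variables $\|Z^{(1)}-Z_\eta\|_{\rm F}^2$ are uniformly integrable. Bounded third moments suffice, as does a fixed additive noise law with finite variance.
- The map $\tau$ is continuously differentiable near $Z_0$, and $\tau(Z_0)$ has rank $k$.
- The matrix $\bar R=\bar LR\bar L^{\rm T}$, evaluated at $\eta=0$, is nonzero.

Let $\chi$ be the squared norm of an $\mathcal N(0,\bar R)$ vector, and let $x_u$ be its $u$-quantile.

**Theorem 8.** *As $\eta\to0$ and $n\to\infty$, at any relative rate,*
$$p_n-\mathbb P\{\chi>nt^2\}\to0 .$$
*Hence, for fixed $\delta,\epsilon\in(0,1)$, there are $\eta',n_0$ such that for $\eta<\eta'$ and $n\ge n_0$,*

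1) *$p_n>1-\delta$, if $nt^2\le(1-\epsilon)x_\delta$;*

2) *$p_n<\delta$, if $nt^2\ge(1+\epsilon)x_{1-\delta}$.*

*Neither quantile can be improved.*

*Proof.* It suffices to treat sequences with $\sqrt n\,t\to y\in[0,\infty]$. By Lindeberg's theorem and the delta method, $\sqrt n\operatorname{vec}E$ converges in law to $\mathcal N(0,LRL^{\rm T})$, evaluated at $\eta=0$. The singular projections are smooth near $\tau(Z_0)$, so $\vartheta=O_{\mathbb P}(n^{-1/2})$. In Lemma 2, therefore, $n\|\hat{\mathcal G}(E)\|_{\rm F}^2\to\chi$ in law and $\sqrt n\|\hat{\mathcal G}(A)\|_{\rm F}\to y$ in probability. The distribution function of $\chi$ is continuous, and is strictly increasing on $[0,\infty)$. All claims follow. □

**Remark 9.** Let $R_{\rm m}$ be the least nonzero diagonal entry of $\bar R$. Keeping only the largest eigenvalue of $\bar R$ gives $x_\delta\ge\frac\pi2\delta^2\|\bar R\|_{\rm s}\ge\frac\pi2\delta^2R_{\rm m}$. Jensen's inequality gives $\mathbb Ee^{\chi/(4\operatorname{tr}\bar R)}\le\sqrt2$, so by Markov's inequality
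$$x_{1-\delta}\le\operatorname{tr}\bar R\,\min\{1/\delta,\ 4\ln(2/\delta)\}.$$
The thresholds in [1, Theorem 5] are $\delta^2R_{\rm m}/32$ and $4\operatorname{tr}\bar R/\delta$, so Theorem 8 improves both. It also improves the bounded-noise case there, since $\operatorname{tr}\bar R\le\|L\|_{\rm s}^2\operatorname{tr}R$.

We now show that the error term of Theorem 6 has the optimal order. Let $\tau$ be the identity and let the noise be standard Gaussian. For $\delta<1/2$, define
$$z_-=\inf\{nt^2:p_n\le1-\delta\},\qquad z_+=\sup\{nt^2:p_n\ge\delta\},$$
over all $A$ and $n$. These are the best thresholds valid for all matrices. In the next theorem and its proof, constants may depend on $\delta$, and $\asymp$ means equality up to such factors.

**Theorem 10.** *For all $m_1\ge m_2>k\ge1$,*
$$|z_\pm-d|\le Cr\sqrt{m_1m_2},\qquad z_+-z_-\asymp r\sqrt{m_1m_2},\qquad z_+\asymp qm_1 .$$
*Consequently,*
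$$1-\frac{z_-}{z_+}\asymp\frac k{\sqrt{m_1m_2}},$$
*and $z_-/z_+\to1$ if and only if $k=o(\sqrt{m_1m_2})$.*

*Proof.* Theorem 6 applies with $\mu=d$ and $b=\rho=0$, and here $sw+w^2\le Cr\sqrt{m_1m_2}$. Thus
$$z_-\ge d-Cr\sqrt{m_1m_2},\qquad z_+\le d+Cr\sqrt{m_1m_2}\le Cqm_1 .$$
For the converse bounds we take $n=1$ and use three families of matrices.

*Step 1: a very large gap.* Fix the small modes, and let the first $k$ singular values be equal and tend to infinity. For each realization of the noise, $\vartheta=O(1/\sigma_k)$. By Lemma 2, $p_1\to\mathbb P\{\chi_d^2>t^2\}$. So $[z_-,z_+]$ contains the $\delta$- and $(1-\delta)$-quantiles of $\chi^2_d$. The central limit theorem and the inequalities of Markov and Chebyshev give
$$z_+-z_-\ge c\sqrt d,\qquad z_-\le2d,\qquad z_+\ge d-2\sqrt d. \tag{9}$$

*Step 2: a critical gap makes the transition early.* Let $\Lambda\ge100$ be a large absolute constant, and put
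$$g=\Lambda\sqrt{m_1m_2},\qquad\alpha=k/g\le1/100 .$$
Choose $A$ with $A^{\rm T}A=\lambda^2I+gP$ and $t^2=q\lambda^2=(1-\alpha)d$, so that $\lambda^2\le m_1$. We show that $p_1\le1/2$ if $\alpha^2d\ge4800$.

Following an idea of [17], we add the noise continuously. Let $Y(u)=A+W(u)$, where $W(u)$ is a standard matrix Brownian motion. The process
$$H(u)=Y(u)^{\rm T}Y(u)-A^{\rm T}A-um_1I$$
is a martingale. Applying (3) to $W(1)$ and to $U^{\rm T}W(1)$ gives
$$\mathbb E\|H(1)\|_{\rm s}\le C\sqrt{(m_1+g)m_2}\le Cg/\sqrt\Lambda .$$
Let $u_*$ be the first time at which $\|H(u)\|_{\rm s}=g/20$. By Doob's inequality, $\mathbb P\{u_*\le1\}\le1/6$ for large $\Lambda$. Up to time $u_*$, Weyl's inequality gives $0.9g\le y_i^2-y_j^2\le1.1g$ for $i\le k<j$, and hence
$$\alpha f/1.1\le S\le\alpha f/0.9. \tag{10}$$

By Lemma 3 and Itô's formula, for $u\le u_*$,
$$f(Y(u))=t^2+M(u)+\int_0^u(d-2S)\,du',\qquad M(u)=2\int_0^{u\wedge u_*}\langle T,dW\rangle .$$
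Thus $\mathbb Ef(Y(u\wedge u_*))\le2d$ for $u\le1$, and $\mathbb EM(1)^2\le8d$. By Doob's inequality, $\sup_{u\le1}|M(u)|\le\alpha d/10$ except with probability $800/(\alpha^2d)\le1/6$.

When this bound holds and $u_*>1$, we have $f(Y(u))\le(1+u)d$. Then (10) gives $2\int_0^1S\,du\le10\alpha d/3$. At time $1$, therefore,
$$1.95d\le2d-4.5\alpha d\le f\le2d. \tag{11}$$

Now take $a=\alpha/10$ in (7). By Markov's inequality, except with probability $e^{-a^2d}\le1/6$,
$$\langle W(1),T\rangle\le ad+af/2-a^{-1}\ln J_a .$$
On $\{u_*>1\}$ we have $\alpha\theta_{ij}\le k(2m_1+g/20)/(0.9g^2)\le1/100$. Therefore
$$a^{-1}\ln J_a\ge-d-ad+1.99S .$$
By (10) and (11), $1.99S\ge3.5\alpha d$. Thus, with probability at least $1/2$, we have $\langle W(1),T\rangle\le d-3.2\alpha d$, and (6) and (11) give $D\le-1.9\alpha d<0$.

It follows that $z_-\le(1-\alpha)d$ when $\alpha^2d\ge4800$. In that case we use the last bound in (9), and otherwise the first. Either way,
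$$z_+-z_-\ge c\,dk/\sqrt{m_1m_2}. \tag{12}$$

*Step 3: a flat spectrum can make the transition late.* We show that there are $c_1,m_0$, depending only on $\delta$, such that
$$z_+\ge c_1qm_1\qquad\text{for }m_1\ge m_0. \tag{13}$$

Suppose first that $d\ge2$. Put $N=\max\{m_1,m_2+1\}\ge8$ and $\lambda=\epsilon\sqrt N$, with $\epsilon\le1/80$. Let $A$ be $\lambda$ times the leading $m_1\times m_2$ block of a Haar matrix $O\in SO(N)$. Since $m_2<N$, the law of $A$ is invariant under all left orthogonal maps. If $m_1>m_2$, all singular values of $A$ equal $\lambda$. Otherwise all but one do, and $q\ge2$. In both cases $t^2\ge q\lambda^2/2$.

Let $Y=A+W$, with $W$ independent of $A$. By (3), $\|Y\|_{\rm s}\le4\sqrt N$ except with probability $e^{-N/2}$. Fix such a $Y$; almost surely $f>0$. For $a\in[0,1]$, let $\pi_a$ be the law on $SO(N)$ with Haar density proportional to
$$\exp\big(\langle A,Y_k+aT\rangle-\|A\|_{\rm F}^2/2\big).$$
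Then $\pi_1$ is the conditional law of $O$ given $Y$.

We use the Bakry-Émery criterion [18]. On a compact connected manifold, a probability density $e^\Psi$ with $\operatorname{Ric}-\operatorname{Hess}\Psi\ge\varrho>0$ satisfies $\operatorname{Var}F\le\varrho^{-1}\mathbb E\|\nabla F\|^2$. In the Frobenius metric, $SO(N)$ has Ricci curvature $(N-2)/4$ [19].

Along a unit-speed geodesic $Oe^{u\Omega}$, we have $\|\dot A\|_{\rm F}\le\lambda$, and $\ddot A$ has nuclear norm at most $\lambda$. The second derivative of our exponent is thus at most $\lambda(4\sqrt N+\lambda)\le N/16$, so we may take $\varrho=N/8$. For $F=\langle A,T\rangle$, this gives
$$\frac{d}{da}\mathbb E_{\pi_a}F=\operatorname{Var}_{\pi_a}F\le8\epsilon^2f .$$

The reflection in the column space of $Y_k$ fixes $Y_k$ and negates $T$. Hence $F$ is symmetric under $\pi_0$. It follows that $\mathbb E_{\pi_1}F\le8\epsilon^2f$ and
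$$\operatorname{KL}(\pi_1\|\pi_0)=\mathbb E_{\pi_1}F-\ln\mathbb E_{\pi_0}e^F\le8\epsilon^2f .$$
There are two cases.

- If $f\le1/\epsilon$, Pinsker's inequality gives $\pi_1\{F\le0\}\ge\frac12-2\sqrt\epsilon$.
- If $f>1/\epsilon$, Chebyshev's inequality gives $\pi_1\{F\ge f/2\}\le128\epsilon^2/f\le\frac12$.

Since $D=f-2F$, the average of $p_1$ over $A$ is at least $(1-e^{-N/2})(\frac12-2\sqrt\epsilon)$. This exceeds $\delta$ for small $\epsilon$ and large $N$. Some realization of $A$ then has $p_1>\delta$, which proves (13).

If $d=1$, then $m_1=m_2=k+1$. Take $N=m_1$ and $A=\lambda O$, so that $t=\lambda$. Repeat the argument with $Y_{k-1}$, $T'=Y-Y_{k-1}$ and $f'=\|T'\|_{\rm F}^2$. The reflection now negates two directions, so it lies in $SO(N)$, and it negates both $T'$ and $T$. When $f'\le1/\epsilon$, we again obtain $\pi_1\{\langle A,T\rangle\le0\}\ge\frac12-2\sqrt\epsilon$.

When $f'>1/\epsilon$, the inequality $\langle W,T'\rangle=f'-\langle A,T'\rangle>f'/2$ has conditional probability at least $1/2$. But (7), with rank $k-1$ and $a=1/2$, gives $\mathbb Ee^{\langle W,T'\rangle/2-f'/8}\le16$. This case therefore has probability at most $32e^{-1/(8\epsilon)}$, and (13) follows as before.

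*Conclusion.* If $m_1<m_0$ or $d\ge c_1qm_1/4$, then $d\ge cqm_1$, and (12) with (1) gives $z_+-z_-\ge cr\sqrt{m_1m_2}$. Otherwise (9) and (13) give
$$z_+-z_-\ge c_1qm_1/2\ge c_1r\sqrt{m_1m_2}/2 .$$
The bound $z_+\ge cqm_1$ follows from (13), or from (9) when $m_1<m_0$. The statement on $z_-/z_+$ follows from (1). □

Theorem 10 concerns Gaussian noise. We do not claim that the radius in Lemma 4 has the best dependence on the dimensions for heavy-tailed samples.

## V. Applications

### A. Channel State Estimation

Let $A=H\in\mathbb C^{m_1\times m_2}$ be a channel matrix. It is estimated by the mean of $n$ samples whose vectorized noise has law $\mathcal{CN}(0,R)$.

**Proposition 11.** *Theorems 6 and 8 hold in this model, with conjugate transposes, $\nu^2=\|R\|_{\rm s}$ and $\rho=0$. In particular, let $R=I$, $x=\ln(2/\delta)$ and*
$$\mathsf e=r\sqrt{m_1m_2}+\sqrt{qm_1x}+x .$$
*Then, for every $H$ and $n$, and an absolute constant $C$,*

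1) *$p_n>1-\delta$, if $nt^2\le d-C\mathsf e$;*

2) *$p_n<\delta$, if $nt^2\ge d+C\mathsf e$.*

*Proof.* Lemmas 1 and 2 hold with the inner product $\operatorname{Re}\operatorname{tr}(M^*M')$. The noise $W=\sqrt nE$ is a real-linear image, of norm at most $\nu$, of a real standard Gaussian vector. In Lemma 5, the real ranks of the quadratic forms and the dimensions of the nets at most double, which changes only the constants. The proofs of both theorems then apply unchanged. For $R=I$, we have $\mu=d$, $b=0$ and $sw+w^2\le C\mathsf e$. □

### B. HGR Maximal Correlation

Let $X$ and $Y$ take $m_1$ and $m_2$ values. Their maximal correlation functions are given by the singular vectors of the matrix
$$B(x,y)=\frac{P_{XY}(x,y)-P_X(x)P_Y(y)}{\sqrt{P_X(x)P_Y(y)}} .$$
Take $A=B$, and let $\hat A=\hat B$ be the plug-in estimate. Theorem 8 covers fixed alphabets. Lemma 1 also handles growing alphabets, including cases where most pairs $(x,y)$ are never observed.

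**Proposition 12.** *Let $m_2\to\infty$, with $m_1P_X$ and $m_2P_Y$ bounded above and below by positive constants. Suppose that*
$$k=o(m_2),\qquad\|B\|_{\rm F}^2\ln m_1=o(m_2),\qquad m_1\ln m_1=o(n).$$
*Put $v=\sum_{x,y}P_{XY}(x,y)/(P_X(x)P_Y(y))$, which equals $m_1m_2$ for uniform marginals. Then*

1) *$p_n\to1$, if $\limsup nt^2/v<1$;*

2) *$p_n\to0$, if $\liminf nt^2/v>1$.*

*Proof.* Let $\phi=e_X/\sqrt{P_X(X)}-\sqrt{P_X}$, where $e_X$ is a coordinate vector, and define $\psi$ likewise from $Y$. Then $\mathbb E\phi\phi^{\rm T}\preceq I$ and $\|\phi\|^2=1/P_X(X)-1$, and similarly for $\psi$.

The matrix $\Xi=\phi\psi^{\rm T}-B$ is centered, with $\|\Xi\|_{\rm F}^2=O(v)$ and $\mathbb E\|\Xi\|_{\rm F}^2\sim v\asymp m_1m_2$. The matrices
$$\Phi_0=\operatorname{cov}(\operatorname{vec}\Xi),\qquad\Phi_1=\mathbb E\,\Xi\Xi^{\rm T},\qquad\Phi_2=\mathbb E\,\Xi^{\rm T}\Xi$$
all have trace $O(v)$ and spectral norm $O(m_1)$. For $G=n^{-1/2}\sum_\ell\Xi^{(\ell)}$, expanding and pairing the indices gives
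$$\operatorname{Var}\|G\|_{\rm F}^2\le n^{-1}\mathbb E\|\Xi\|_{\rm F}^4+2\operatorname{tr}\Phi_0^2=O(v^2/m_2),$$
$$\mathbb E\operatorname{tr}(GG^{\rm T})^2\le n^{-1}\mathbb E\|\Xi\|_{\rm F}^4+\operatorname{tr}\Phi_1^2+2\operatorname{tr}\Phi_2^2=O(v^2/m_2).$$
Hence $\|G\|_{\rm F}^2=v+o_{\mathbb P}(v)$. Since $\|G\|_{(k)}^4\le k\operatorname{tr}(GG^{\rm T})^2$, we also have $\|G\|_{(k)}^2=o_{\mathbb P}(v)$.

With bars denoting sample means,
$$\hat B=J_X\big(B+G/\sqrt n-\bar\phi\bar\psi^{\rm T}\big)J_Y, \tag{14}$$
where $J_X=\operatorname{diag}(P_X/\hat P_X)^{1/2}$, and similarly for $J_Y$. By the Chernoff and union bounds, both are within $O_{\mathbb P}(\varepsilon)$ of the identity in spectral norm, where $\varepsilon=\sqrt{m_1\ln m_1/n}$. Therefore
$$\|\sqrt nE-G\|_{\rm F}=O_{\mathbb P}\big(\varepsilon\sqrt n\|B\|_{\rm F}+\varepsilon\sqrt v+\sqrt{v/n}\big)=o_{\mathbb P}(\sqrt v).$$
Each of $\|EP\|_{\rm F}^2$, $\omega$, $\beta^2$ and $\beta_0^2$ is at most $2\|E\|_{(k)}^2$. Lemma 1 thus gives $nD=v-nt^2+o_{\mathbb P}(v+nt^2)$. □

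## VI. Numerical Examples

The simulations in [1, Section VI] show that the level sets of $p_n$ follow curves $n\eta^2=c$. Theorem 8 gives the limiting value on each curve.

### A. Channel State Estimation

Here $H=\operatorname{diag}(1,1,\eta,\eta)$, $k=2$ and $R=I$. Thus $t^2=2\eta^2$, and $\chi$ is a sum of four independent standard exponential variables. With $z=2n\eta^2$,
$$p_n=e^{-z}\big(1+z+z^2/2+z^3/6\big)+o(1).$$
The two estimators are equally likely to win at $n\eta^2\approx1.84$.

### B. HGR Maximal Correlation

Here both marginals are uniform on four letters, $k=1$ and $t=\eta$. The joint law is
$$16P_{XY}(x,y)=1+0.05f_1(x)f_1(y)+\eta f_2(x)f_2(y),$$
where $f_1=\sqrt2(1,-1,0,0)$ and $f_2=\sqrt2(0,0,1,-1)$. Put $f_3=(1,1,-1,-1)$.

At $\eta=0$ we have $U_\perp^{\rm T}B=0$ and $BV_\perp=0$. By (14), the nonzero part of $\bar R$ is then the covariance of the four variables $f_i(X)f_j(Y)$ with $i,j\in\{2,3\}$. These are centered and orthonormal, so $\chi\sim\chi_4^2$. With $z=n\eta^2/2$,
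$$p_n=e^{-z}(1+z)+o(1),$$
and the break-even point is $n\eta^2\approx3.36$.
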